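\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\keep}{\mathrm{keep}_\delta}
\newcommand{\cnt}{\mathrm{count}_\delta}
\newcommand{\one}{\mathrm{one}}
\newcommand{\I}{\mathbf{I}}

\begin{document}

\title{The factor of two in directional replicability analysis when the follow-up study is positively dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $r$-value procedure of \cite{HBBS} lets a primary study choose the direction in which each feature is tested in a follow-up study, and does not double the $p$-values. We bound what any procedure can achieve when the primary $p$-values are independent, the two studies are independent, and the follow-up statistics are only known to be positively regression dependent. Let $c_2q$ be the part of the level $q$ allotted to claims that are false in the follow-up study, and fix $\delta\in(0,1)$. Among procedures that always keep a fraction $\delta$ of the $r$-value claims, the smallest worst-case rate of such false claims is $(\max\{2,1/(1-\delta)\}+o(1))c_2q$ as $q\to0$. Analysing the two directions separately attains it. The lower bound of two holds even for procedures that only make $\delta$ times as many claims, and their full directional false discovery rate (FDR) is at least $(1+c_2-o(1))q$ in the worst case. At $q=0.05$ with the default parameters, making a single claim whenever the $r$-value procedure makes one already forces a worst-case directional FDR above $0.062$. Worst cases range over all numbers of features and stable selection rules, and our least favourable distributions are not Gaussian.
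\end{abstract}

\section{Introduction}

A primary study examines many features, each with a two-sided hypothesis, and passes a few of them to an independent follow-up study. We wish to report the features whose effect has the same sign in both. This note is about the cost of making claims in both directions when the follow-up test statistics are positively dependent, as they are when, for example, all features are compared with one control.

For a direction fixed in advance, the $r$-value procedure of \cite{BH13,HBB14} controls the false discovery rate (FDR) when the primary $p$-values are independent, the selection rule is stable, and the follow-up $p$-values are independent or positively regression dependent (PRDS, \cite{BY01}). Heller, Bogomolov, Benjamini and Sofer \cite{HBBS} showed that the primary study may choose the directions with no change in the thresholds. The usual alternative is to analyse each direction at half the level \cite{Owen09}; see \cite{DSD25} for other settings in which this factor of two can be dropped. The theorem in \cite{HBBS} also allows PRDS in the follow-up study, but its proof needs this property for the $p$-values \emph{after} they have been oriented by the primary study. Positive dependence of the test statistics does not supply it, since a left-sided and a right-sided $p$-value then move in opposite ways.

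Dependence of this kind is known to harm the Benjamini--Hochberg (BH) procedure \cite{BH95}. Su \cite{Su18} showed that non-null $p$-values can steer its threshold so that the FDR is of order $q\log(1/q)$. Following a two-sided Gaussian counterexample of Dobriban \cite{Dob26}, Lei \cite{Lei26} obtained the order $q\sqrt{\log(1/q)}$ for one-sided Gaussian tests with one common factor, and Lyu and Wang \cite{LW26} found the exact worst case for rank-one dependence. Lei's result is the closest to ours. His example has non-negative correlations once the non-null statistics are negated and tested on the left, so the failure of the $r$-value procedure itself is to be expected from it. These results concern one procedure. They leave open whether a different one could make about as many claims and still avoid the factor of two.

We prove lower bounds for all procedures. The model has independent primary $p$-values, independent studies, and any positively regression dependent follow-up statistics. Of the level $q$, the $r$-value procedure allots $c_2q$ to claims that are false in the follow-up study. We show that a procedure that always makes a fixed fraction as many claims, however small the fraction, must spend $(2-o(1))c_2q$ on these errors in the worst case as $q\to0$. Separate analysis of the two directions spends at most $2c_2q$ and keeps half of the claims. More generally, the exact factor for keeping a fraction $\delta$ of the claims is $\max\{2,1/(1-\delta)\}$ (Section \ref{sec-fraction}). For the full directional FDR and $\delta\le 1/2$, the factor lies between $1+c_2$ and $2$. In Section \ref{sec-one} we give a bound that holds at every level, with $e/(e-1)$ in place of two, for procedures that need only make one claim.

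The least favourable follow-up distributions are multivariate totally positive of order two (MTP$_2$), but not Gaussian. From \cite{Su18,Lei26} we borrow the idea of letting non-null features move the threshold across widely separated scales, and as in \cite{Lei26} we draw the features at random. The new ingredient is a family of models that a procedure cannot tell apart, in which every scale and direction open to it is costly on average. The guarantees of \cite{HBBS} for an independent follow-up study, and for the family-wise error rate, are unaffected.

\section{Notation}\label{sec-notation}

Directions are written $d\in\{+,-\}$ and identified with $\pm1$. For study $i\in\{1,2\}$ and feature $j\in\{1,\ldots,m\}$, let $H_{ij}\in\{-1,0,1\}$ be the sign of the effect, and let $p^+_{ij}$ and $p^-_{ij}=1-p^+_{ij}$ be the right-sided and left-sided $p$-values, which have continuous distributions. At least a known fraction $l_{00}\in[0,1)$ of the features have $H_{1j}=H_{2j}=0$. We call a model \emph{admissible} if, in addition:
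\begin{enumerate}
\item[(A1)] $p^d_{ij}$ is uniform if $H_{ij}=0$, and $\Pr(p^d_{ij}\le t)\le t$ for all $t\in[0,1]$ if $H_{ij}=-d$.
\item[(A2)] The primary $p$-values of different features are independent, and the two studies are independent.
\item[(A3)] For $X=(p^-_{21},\ldots,p^-_{2m})$, every $j$ and every increasing set $B$, the probability $\Pr(X\in B\mid X_j=x)$ is nondecreasing in $x$.
\end{enumerate}
Condition (A3) is PRDS on all coordinates. It is equivalent to the same condition for the right-sided $p$-values, and it holds for non-negatively correlated Gaussian statistics \cite{BY01}.

The primary study selects a set $\mathcal R_1$ of size $R_1$. The selection rule is \emph{stable} \cite{HBB14} if moving the primary $p$-value of one selected feature leaves $\mathcal R_1$ unchanged as long as that feature stays selected. A \emph{design} is a number $m$ together with a stable rule. Let $D_j$ be the direction with the smaller primary $p$-value, and put $p'_{ij}=p^{D_j}_{ij}$.

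Fix $q,c_2\in(0,1)$ and write
$$a=\frac{(1-c_2)q}{1-l_{00}(1-c_2q)},\qquad \bar a=(1-l_{00})a,\qquad b=c_2q .$$
Then $\bar a+b\le q$, and $\bar a/q\to1-c_2$ as $q\to0$. For real $r\ge0$ let
$$A(r)=\{j\in\mathcal R_1:\ p'_{1j}\le ar/m,\ p'_{2j}\le br/R_1\},$$
and let $R_2$ be the largest integer $r$ with $|A(r)|\ge r$. The \emph{$r$-value claims} at level $q$ are the $R_2$ pairs $(j,D_j)$ with $j\in A(R_2)$; see Appendix A of \cite{HBBS}.

A \emph{procedure} is any rule, possibly randomized, that maps the data to a set $\mathcal C$ of claims $(j,d)$. It may depend on the design and on $q$, $c_2$ and $l_{00}$. A claim $(j,d)$ is false unless $H_{1j}=H_{2j}=d$, and it is \emph{false in the follow-up study} if $H_{2j}\ne d$. The directional FDR and its follow-up part are
$$FDR=E\,\frac{\#\{\text{false claims in }\mathcal C\}}{\max(|\mathcal C|,1)},\qquad
FDR_2=E\,\frac{\#\{(j,d)\in\mathcal C:H_{2j}\ne d\}}{\max(|\mathcal C|,1)} .$$

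\begin{remark}
One could assume PRDS directly for the oriented $p$-values $(p'_{2j})_{j\in\mathcal R_1}$, given the primary study. This is close to assuming independence. Suppose that $H_{2j}=0$ and that $D_j$ can take either value while $\mathcal R_1$ and the other directions stay the same. The conditional probability of an increasing event in the other oriented $p$-values is then both nondecreasing and nonincreasing in $p^+_{2j}$. Hence $p^+_{2j}$ is independent of them.
\end{remark}

\section{FDR replicability when a fraction of the claims is required}\label{sec-fraction}

\subsection{The procedure that separates the directions}\label{subsec-split}

The upper bounds come from the familiar device of treating each direction on its own.
\begin{enumerate}
\item Choose $\kappa\ge1$, and for each $d$ put $A^d(r)=\{j\in A(r):D_j=d\}$.
\item Let $R^d$ be the largest integer $r$ with $|A^d(\kappa r)|\ge r$.
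\item For each $d$, claim $(j,d)$ for the $R^d$ features in $A^d(\kappa R^d)$.
\end{enumerate}

\begin{theorem}\label{thm-upper}
For every design and admissible model, this procedure has $FDR_2\le\kappa c_2q$ and $FDR\le\kappa q$. If $\kappa\ge2$, it always makes at least $(1-1/\kappa)R_2$ of the $r$-value claims.
\end{theorem}

The proof, in Appendix \ref{app-upper}, follows \cite{BY01,HBB14}. The choice $\kappa=1$ gives control at level $q$. The choice $\kappa=2$ keeps half of the $r$-value claims at twice the level.

\subsection{The minimax directional FDR}

For $\delta\in(0,1)$ we consider three requirements on a procedure, each to hold for all data. Each implies the next.
\begin{itemize}
\item $\keep$: the set $\mathcal C$ contains at least $\delta R_2$ of the $r$-value claims.
\item $\cnt$: $|\mathcal C|\ge\delta R_2$.
\item $\one$: $|\mathcal C|\ge1$ whenever $R_2\ge1$.
\end{itemize}
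For a requirement $\rho$, define
$$M(\rho)=\sup_{\text{designs}}\ \ \inf_{\text{procedures satisfying }\rho}\ \ \sup_{\text{admissible models}}FDR,$$
and define $M_2(\rho)\le M(\rho)$ in the same way from $FDR_2$. Were the follow-up $p$-values independent, the $r$-value procedure would bound these quantities by $q$ and $c_2q$.

\begin{theorem}\label{thm-main}
Fix $c_2,\delta\in(0,1)$ and $l_{00}\in[0,1)$, and let $\kappa_\delta=\max\{2,1/(1-\delta)\}$. As $q\to0$:
\begin{enumerate}
\item $M_2(\keep)=(\kappa_\delta+o(1))\,c_2q$.
\item $M_2(\cnt)\ge(2-o(1))\,c_2q$, and the constant $2$ is exact if $\delta\le1/2$.
\item $M(\cnt)\ge(1+c_2-o(1))\,q$, and
$$\max\Big\{1+c_2,\ \frac{c_2}{1-\delta}\Big\}-o(1)\ \le\ \frac{M(\keep)}{q}\ \le\ \kappa_\delta .$$
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app-main}. By items 1 and 2, the procedure of Section \ref{subsec-split} is asymptotically minimax for $FDR_2$, and settling for one per cent of the claims instead of half saves nothing. By item 3 with $c_2$ near one, $\kappa_\delta$ is also the smallest factor for the full directional FDR that is valid for all $c_2$ and $q$. We do not determine the exact factor for the full FDR at a given $c_2$.

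The lower bounds use only the simplest selection rule, a fixed cut-off on the two-sided primary $p$-values. They also do not rest on forcing a procedure to act on improbable data. The proof uses the requirement only with probability tending to one, under distributions in which all $2m$ test statistics are independent.

The constant two arises as follows. Half of the selected features point each way. In a typical data set the right direction supplies a share $y$ of the count that the step-up rule needs, and the left supplies $1-y$, with $y$ uniform on $(0,1)$. A smaller threshold leaves too few claims. At a larger one the right share has dropped to some $\ell\le y$. We arrange that the right null $p$-values of that size occur only when $y\ge\ell$, which raises their density by the factor $1/(1-\ell)$. The proportion of nulls there is $b/\{2\ell(1-\ell)\}\ge2b$, whatever $\ell$ is chosen. The same holds on the left. The work lies in obtaining both at once from a mixture of models that satisfy (A3).

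\section{FDR replicability when a single claim is required}\label{sec-one}

Theorem \ref{thm-main} says nothing at a given level. The next bound has a smaller constant, but it holds at all levels and under the weakest requirement.

\begin{theorem}\label{thm-one}
For all $q,c_2\in(0,1)$ and $l_{00}\in[0,1)$,
$$M(\one)\ \ge\ \min\Big\{1,\ \bar a+\frac{e}{e-1}\,c_2q\Big\}.$$
\end{theorem}

The proof is in Appendix \ref{app-one}. With the defaults of \cite{HBBS}, namely $q=0.05$, $c_2=0.5$ and $l_{00}=0.8$, the bound exceeds $0.062$. So there are designs in which every procedure with directional FDR at most $0.05$ in all admissible models must sometimes report nothing although the $r$-value procedure reports a finding. We do not claim that $e/(e-1)$ is the best constant.

\appendix

\section{Proof of Theorem \ref{thm-upper}}\label{app-upper}

A claim in direction $d$ contributes at most $1/R^d$ to the false discovery proportion.

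Condition on the primary study, and let $j\in\mathcal R_1$ have $D_j=d\ne H_{2j}$. Put $U=p^d_{2j}$ and $c=\kappa b/R_1$. The count $R^d$ is a nonincreasing function of $(p^d_{21},\ldots,p^d_{2m})$, so by (A2) and (A3), $\Pr(R^d\ge r\mid U\le t)$ is nonincreasing in $t$. Summing over the $r\geq 1$ with $\Pr(U\le cr)>0$ and using (A1), the contribution of $j$ is at most
\begin{align*}
\sum_r\frac{\Pr(U\le cr,\,R^d=r)}{r}
&\le c\sum_r\Pr(R^d=r\mid U\le cr)\\
&\le c\sum_r\big\{\Pr(R^d\ge r\mid U\le cr)\\
&\qquad\qquad-\Pr(R^d\ge r+1\mid U\le c(r+1))\big\}\le c .
\end{align*}
Adding over $\mathcal R_1$ gives $FDR_2\le\kappa b$.

Any other false claim $(j,d)$ has $H_{2j}=d\ne H_{1j}$, and there are at most $(1-l_{00})m$ such pairs. Fix all the data except $p^d_{1j}$. Suppose that $(j,d)$ is claimed at two values of $p^d_{1j}$, with $R^d=r$ at the first and $R^d=r'\ge r$ at the second. By stability $\mathcal R_1$ is the same at both. Feature $j$ belongs to $A^d(\kappa r')$ at both, so this set is the same as well, and $r=r'$. By (A1) and (A2) the contribution of $(j,d)$ is at most $(\kappa ar/m)/r$. Hence $FDR\le\kappa(\bar a+b)\le\kappa q$.

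Finally let $n_d=|A^d(R_2)|$. If $n_d\ge R_2/\kappa$, then $A^d(\kappa n_d)\supseteq A^d(R_2)$. Thus $R^d\ge n_d$, and all $r$-value claims in direction $d$ are kept. For $\kappa\ge2$ at most one direction has $n_d<R_2/\kappa$, so at most $R_2/\kappa$ claims are lost.

\section{Proof of Theorem \ref{thm-main}}\label{app-main}

Theorem \ref{thm-upper} with $\kappa=\kappa_\delta$ gives all the upper bounds. For the lower bounds we reduce the problem to finitely many linear inequalities, and then choose the inequalities in two ways.

\subsection{Reduction to linear inequalities}

Fix $q$, an integer $S\ge1$, positive numbers $\pi_+,\pi_-$ with sum one, and $z\in\{0\}\cup(\bar a,1)$. A \emph{profile} is an array $y=(y^d_s)$ of positive numbers, indexed by $d=\pm$ and $s=1,\ldots,S$, such that $z+y^+_s+y^-_s\ge1$ for some $s$. Let $\sigma(y)$ be the largest such $s$. In the models below, $s$ indexes an order of magnitude of the $p$-values, and $y^d_s$ is the share of the step-up count that direction $d$ supplies there. The share $z$ comes from features whose only doubt lies in the primary study.

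A \emph{chain} consists of profiles $y(0),\ldots,y(n)$ with $n\ge0$, positive probabilities $P(0),\ldots,P(n)$, and numbers $L^d_s(k)\ge0$, such that for all $d$ and $s$:
\begin{enumerate}
\item[(C1)] $\sum_kP(k)L^d_s(k)=1$.
\item[(C2)] If $dk<dk'$, then $L^d_s(k)\le L^d_s(k')$, and $L^d_s(k)L^d_{s'}(k')\le L^d_s(k')L^d_{s'}(k)$ for all $s'>s$.
\item[(C3)] $y^d_s(k)-\pi_dbL^d_s(k)$ is positive and strictly increasing in $dk$.
\end{enumerate}
Here $k$ will be a common factor, and $L^d_s(k)$ the density of a null $p$-value given $k$. Conditions (C1) and (C2) hold for $L^d_s\equiv1$. They also hold for
\begin{equation}\label{eq-tilt}
L^d_s(k)=\frac{\I[dk\ge dk^d_s]}{\sum_{k':\,dk'\ge dk^d_s}P(k')},
\end{equation}
whenever $k^d_s\in\{0,\ldots,n\}$ and $dk^d_s$ is nonincreasing in $s$.

\begin{lemma}\label{lem}
Take a requirement $\rho$ and finitely many chains. To each profile $y$ that occurs in them one can assign a probability vector $w(y)=(w_0,w_1,(w^d_s))$ such that every one of the chains satisfies
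\begin{equation}\label{eq-chain}
\sum_kP(k)\Big\{w_0(y(k))+\frac{\bar a}{z}\,w_1(y(k))+b\sum_{d,s}\frac{\pi_dL^d_s(k)}{y^d_s(k)}\,w^d_s(y(k))\Big\}\le M(\rho).
\end{equation}
If $z=0$, then $w_1=0$, its term is omitted, and $M_2(\rho)$ may replace $M(\rho)$. Moreover, with $\sigma=\sigma(y)$:
\begin{enumerate}
\item[(i)] If $\rho$ is $\cnt$ or $\keep$, then $w^d_s(y)=0$ for $s<\sigma$.
\item[(ii)] If $\rho$ is $\keep$, $z=0$ and $y^+_\sigma+y^-_\sigma=1$, then $\delta w^-_\sigma\le y^-_\sigma(w^+_\sigma+w^-_\sigma)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Let $\eps>0$ be small. Constants in $O(\cdot)$ may depend on the fixed parameters and the chains, but not on $\eps$ or $m$. Put
$$u_0=0,\qquad u_s=\eps^{2S+1-s}\ \ (1\le s\le S),\qquad \zeta=\eps^S,\qquad \tau=a\eps u_S .$$
Divide $(0,1)$ into the cells $I_s=(bu_{s-1},bu_s]$ and $I_\infty=(bu_S,1)$. The design selects the features with $p'_{1j}\le\tau$, which is a stable rule.

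\medskip\noindent\emph{Step 1: the models.} Split the features into fixed groups $G_+,G_-,G_1,G_0$. The size of $G_d$ is $\lfloor\pi_d\eps m\rfloor$. The size of $G_1$ is $\lfloor(1-l_{00}-\eps)m\rfloor$ if $z>0$, and zero otherwise. This leaves at least $l_{00}m$ features in $G_0$. Given a chain, draw a type for each feature independently, and independently draw $k$ from $P$. Given the types and $k$, all $2m$ statistics are independent, with the following laws.

A feature in $G_0$ is null in both studies and has uniform $p$-values.

A feature in $G_1$ has $H_{2j}=1$, and $p^+_{2j}$ is uniform on $I_1$. Put $\xi=z/\{(1-l_{00}-\eps)a\}>1$ and $\beta=(\xi-1)\tau/(1-\tau)$. With probability $\beta$ the feature has $H_{1j}=1$ and $p^+_{1j}$ uniform on $(0,\tau]$. Otherwise $H_{1j}=0$ and $p^+_{1j}$ is uniform on $(0,1)$. Averaged over the two types, $p^+_{1j}$ has density $\xi$ on $(0,\tau]$.

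A feature in $G_d$ has $H_{1j}=d$, and $p^d_{1j}$ is uniform on $(0,a\eps u_1]$. So it is always selected, with $D_j=d$. The law of $p^d_{2j}$ depends on the type.
\begin{itemize}
\item The null type has probability $1-\eps$ and $H_{2j}=0$. The density is $L^d_s(k)$ on $I_s$ and constant on $I_\infty$.
\item Type $(s,i)$, for $1\le s\le S$ and $0\le i\le n$, has $H_{2j}=d$. The law is $(1-\zeta)\,\mathrm{Unif}(I_s)+\zeta\,\mathrm{Unif}(I_1)$ if $dk\ge di$, and $\mathrm{Unif}(I_\infty)$ otherwise.
\item The remaining type has $H_{2j}=-d$ and the law $\mathrm{Unif}(I_\infty)$.
\end{itemize}
Let $F_s(k)$ be the total probability of the types $(s,i)$ with $di\le dk$. We set
$$E_s(k)=|I_s|\Big\{\frac{(1+\sqrt\eps)\,y^d_s(k)}{\pi_db}-(1-\eps)L^d_s(k)\Big\},$$
$$F_s=\frac{E_s}{1-\zeta}\quad(s\ge2),\qquad F_1=E_1-\zeta\sum_{s\ge2}F_s .$$
Since $\zeta u_S/u_1=\eps$, for every $s$ the ratio $F_s(k)/|I_s|$ tends to $y^d_s(k)/(\pi_db)-L^d_s(k)$ as $\eps\to0$. By (C3), $F_s(k)$ is positive and increasing in $dk$ for small $\eps$. Also $\sum_sF_s(k)=O(u_S)\le\eps$. So the types have well-defined probabilities.

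Given $k$, and averaged over the types, $p^d_{2j}$ has density
\begin{equation}\label{eq-density}
(1+\sqrt\eps)\,y^d_s(k)/(\pi_db)\quad\text{on }I_s,
\end{equation}
and a constant density on $I_\infty$. Thus the law of the data given $k$ depends on the chain only through the profile $y=y(k)$. Call this law $Q_y$.

\medskip\noindent\emph{Step 2: every assignment of types gives an admissible model.} Condition (A2) is immediate. By (C1) the null type has a uniform $p$-value. The only other case of (A1) that needs checking is type $(s,i)$, where we need $\Pr(p^d_{2j}\le t)\ge t$ for all $t$. For small $\eps$,
$$\Pr(p^d_{2j}\in I_1)\ge\zeta\min_kP(k)\ge bu_S .$$
The density is constant on $I_1$, so the inequality holds for $t\le bu_S$. It extends to $I_\infty$ because the distribution function is linear there.

For (A3), let $f(t\mid k)$ be the density of $p^d_{2j}$ for a feature in $G_d$ of a given type. We have
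$$f(t\mid k)f(t'\mid k')\le f(t\mid k')f(t'\mid k)\qquad(t<t',\ dk<dk').$$
For the null type this follows from (C2), which also makes the density on $I_\infty$ nonincreasing in $dk$. For the other types, either the two laws coincide or the left side is zero. So in both groups $X_j=p^-_{2j}$ increases with $k$ in the likelihood ratio order. In $G_0$ and $G_1$ its law does not depend on $k$. It follows that $k$ given $X_j=x$ is stochastically increasing in $x$. Given $k$, the coordinates of $X$ are independent and stochastically increasing in $k$. Together these facts give (A3). Since products and marginals of MTP$_2$ functions are MTP$_2$ \cite{KR80}, the vector $X$ is in fact MTP$_2$.

\medskip\noindent\emph{Step 3: the error of a procedure.} For each $\eps$ and $m$, take a procedure that satisfies $\rho$ and has $FDR\le M(\rho)+\eps$ in all admissible models. If $z=0$, take instead one with $FDR_2\le M_2(\rho)+\eps$. Sort its claims into classes. Class $(d,s)$ contains the claims $(j,d)$ with $j\in G_d$ and $p^d_{2j}\in I_s$. Class 1 contains the claims $(j,+)$ with $j\in G_1$ and $p^+_{1j}\le\tau$. Class 0 contains all others. Let $w^{\eps,m}(y)$ list the expected fractions of the claims in these classes under $Q_y$, the fractions being zero if there are no claims.

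Condition on $k$ and all the data. By (\ref{eq-density}), a claim in class $(d,s)$ concerns a feature of the null type with probability
$$\frac{1-\eps}{1+\sqrt\eps}\cdot\frac{\pi_dbL^d_s(k)}{y^d_s(k)} .$$
A claim in class 1 is false with probability $(1-\beta)/\xi$, which tends to $\bar a/z$ as $\eps\to0$. A claim in class 0 is certainly false unless $j\in G_d$ and $p^d_{2j}\in I_\infty$ for some $d$, and then the feature has the null type with probability at least $1-2\eps$. If $z=0$, all the errors just counted are false in the follow-up study. The error rate averaged over the types is at most its worst case. Hence $w^{\eps,m}$ satisfies (\ref{eq-chain}) for every chain, up to a term that tends to zero with $\eps$, uniformly in $m$.

\medskip\noindent\emph{Step 4: the $r$-value claims.} Fix $y$ and a small $\eps$, write $\sigma=\sigma(y)$ and $r_\sigma=m\eps u_\sigma$, and let $m\to\infty$. The statements in this step hold with $Q_y$-probability tending to one, by the law of large numbers.

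We have $R_1=m\eps(1+O(u_S))$. So the thresholds defining $A(r_\sigma)$ are $a\eps u_\sigma$ and $bu_\sigma(1-O(u_S))$. By (\ref{eq-density}), $A(r_\sigma)$ contains at least $(1+\sqrt\eps-O(\eps))y^d_\sigma r_\sigma$ features of class $(d,\sigma)$. It also contains at least $(1-O(\eps))zr_\sigma$ features of $G_1$. The total is at least $(1+(1-z)\sqrt\eps-O(\eps))r_\sigma\ge\lceil r_\sigma\rceil$. Therefore $R_2\ge r_\sigma$, and all these features are among the $r$-value claims. In particular the procedure makes a claim.

Under $\cnt$ it makes at least $\delta r_\sigma$ claims. Only $O(\eps)r_\sigma$ features lie in classes $(d,s)$ with $s<\sigma$, so these classes hold a fraction $O(\eps)$ of its claims.

Now assume the conditions of (ii). Since $b<1$ and $y^+_s+y^-_s<1$ for $s>\sigma$, there is a $T<1$, independent of small $\eps$, such that
$$|A(r)|\le(1+O(\sqrt\eps))\,r_\sigma+T(r-r_\sigma)\qquad\text{for all }r\ge r_\sigma .$$
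Indeed, per unit of $r$, the limiting count from $G_+\cup G_-$ grows by at most $(1+\sqrt\eps)(y^+_s+y^-_s)$ on $I_s$ and by at most $b/(1-bu_S)$ on $I_\infty$, and that from $G_0$ is $O(u_S)r$. The bound is uniform in $r$ by the Glivenko--Cantelli theorem. Hence $R_2\le(1+O(\sqrt\eps))r_\sigma$, and only $O(\sqrt\eps)r_\sigma$ of the $r$-value claims lie outside the classes $(\pm,\sigma)$. The procedure thus makes at least $(\delta-O(\sqrt\eps))r_\sigma$ claims in these two classes, of which at most $(y^-_\sigma+O(\sqrt\eps))r_\sigma$ are in class $(-,\sigma)$. Its fractions satisfy the inequality in (ii) up to $O(\sqrt\eps)$.

Finally, let $w$ be a subsequential limit of $w^{\eps,m}$, first as $m\to\infty$ and then as $\eps\to0$. Step 3 gives (\ref{eq-chain}). Step 4 shows that each $w(y)$ sums to one and satisfies (i) and (ii). \hfill$\Box$

\subsection{The factor of two}\label{subsec-two}

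Take $\rho=\cnt$ and $\pi_+=\pi_-=1/2$. Fix $z\in[0,1)$, $\gamma\in(0,1/2)$, $n\ge1$ and $S>2n$, none depending on $q$. For $0\le k\le n$ and $1\le\sigma,v\le S$, let $y[k,\sigma,v]$ be the profile
\begin{align*}
y^+_s&=\frac{1-z}{n+1}\Big\{(k-|s-\sigma|)_++\frac{v}{S+1}\Big\},\\
y^-_s&=\frac{1-z}{n+1}\Big\{(n-k-|s-\sigma|)_++1-\frac{v}{S+1}\Big\}.
\end{align*}
The sum $z+y^+_s+y^-_s$ equals one at $s=\sigma$ and is smaller elsewhere, so $\sigma(y)=\sigma$.

We define a chain for each $\theta\in[0,1)$, $\sigma_0\in\{n+1,\ldots,S\}$ and $v_0\in\{1,\ldots,S-n\}$. Put $k_0=\lfloor(n+1)\theta\rfloor$ and
$$y(k)=y[k,\ \sigma_0-|k-k_0|,\ v_0+k],\qquad P(k)\propto\gamma^{|k-k_0|}.$$
For $0\le i\le n$ let
$$g_+(i)=i+\lfloor(n+1-i)\theta\rfloor,\qquad g_-(i)=\lfloor(n+1-i)\theta\rfloor .$$
The function $g_+$ is nondecreasing, $g_-$ is nonincreasing, and $g_\pm(0)=k_0$. Write $\langle x\rangle=\min\{n,x_+\}$, and define $L$ by (\ref{eq-tilt}) with
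$$k^+_s=g_+(\langle k_0+\sigma_0-s\rangle),\qquad k^-_s=g_-(\langle n-k_0+\sigma_0-s\rangle).$$
Then $dk^d_s$ is nonincreasing in $s$, so (C1) and (C2) hold.

When $k$ increases by one, $\sigma(y(k))$ moves by one and $v$ increases by one. So $y^+_s$ rises and $y^-_s$ falls by at least $(1-z)/\{(n+1)(S+1)\}$, and this number also bounds all entries from below. Only finitely many distinct chains arise, and $L$ does not depend on $q$. Hence (C3) holds for all of them once $q$ is small, and so does $z>\bar a$ if $z>0$. Lemma \ref{lem} applies.

Integrate (\ref{eq-chain}) over $\theta$ and sum over the $(S-n)^2$ pairs $(\sigma_0,v_0)$. All terms are non-negative. We retain those that belong to $y=y[k,\sigma,v]$ with $n<\sigma,v\le S-n$. For each such triple and each $\theta$, the chain with
$$\sigma_0=\sigma+|k-k_0|,\qquad v_0=v-k$$
is in our family and has $y(k)=y$. We bound the resulting coefficient of each entry of $w(y)$. By (i), the entries with $s<\sigma$ vanish.

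Let $s\ge\sigma$ and $i=(k-s+\sigma)_+$. For uniform $\theta$, $g_+(i)$ is uniform on $\{i,\ldots,n\}$, a set that contains $k$. So $g_+(i)=k$ on a set of $\theta$ of measure $1/(n+1-i)$. On this set $k\ge k_0$, so $\langle k_0+\sigma_0-s\rangle=i$ and $k^+_s=k$. Because $P$ decreases geometrically above $k_0$, this gives $P(k)L^+_s(k)\ge1-\gamma$. Also $y^+_s\le(1-z)(i+1)/(n+1)$. The coefficient of $w^+_s(y)$ is therefore at least
\begin{equation}\label{eq-coef}
\frac b2\cdot\frac{(1-\gamma)(n+1)}{(1-z)(i+1)(n+1-i)}\ \ge\ (1-\gamma)\,\frac{2b}{1-z}\cdot\frac{n+1}{(n+2)^2}.
\end{equation}

For $w^-_s(y)$ put $i=(n-k-s+\sigma)_+$. Now $g_-(i)$ is uniform on $\{0,\ldots,n-i\}$, which contains $k$. Where $g_-(i)=k$ we have $k\le k_0$, $\langle n-k_0+\sigma_0-s\rangle=i$ and $k^-_s=k$. So (\ref{eq-coef}) bounds this coefficient too.

Lastly, $k_0=k$ on a set of measure $1/(n+1)$, and there $P(k)\ge(1-\gamma)/(1+\gamma)\ge1-2\gamma$. The coefficients of $w_0(y)$ and $w_1(y)$ are thus at least $(1-2\gamma)/(n+1)$ times $1$ and $\bar a/z$, respectively.

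Let $c=2b$ if $z=0$, and $c=\min\{2b/(1-z),\bar a/z\}$ otherwise. For small $q$ we have $c\le1$. There are $(n+1)(S-2n)^2$ retained triples and each $w(y)$ sums to one, so
$$M(\cnt)\ \ge\ c\,(1-2\gamma)\Big(\frac{n+1}{n+2}\Big)^2\Big(\frac{S-2n}{S-n}\Big)^2,$$
with $M_2$ in place of $M$ if $z=0$. Divide by $q$ and let $q\to0$. Then let $S\to\infty$, $n\to\infty$ and $\gamma\to0$. The choice $z=0$ proves item 2. The choice $z=(1-c_2)/(1+c_2)$ has $c/q\to1+c_2$, and proves the first bound in item 3.

\subsection{The factor $1/(1-\delta)$}

Since $\keep$ implies $\cnt$, items 1 and 3 will follow from Section \ref{subsec-two} and
\begin{equation}\label{eq-keep}
\liminf_{q\to0}M_2(\keep)/b\ \ge\ 1/(1-\delta).
\end{equation}
Take $z=0$. Fix $\pi_\pm$, $S$, $x\in(0,\delta)$ and $h\in(0,\delta-x)$. For $k=0,\ldots,S-1$ let
\begin{align*}
y^+_s(k)&=(1-h)(1-x)\,\I[s\ge S-k]+h\,\frac{k+1}{S+1},\\
y^-_s(k)&=(1-h)\,x\,\I[s\le S-k]+h\,\frac{S-k}{S+1}.
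\end{align*}
These profiles have $\sigma(y(k))=S-k$, and the two shares add to exactly one there. We use $S+1$ chains. The long chain consists of all the $y(k)$, with $P(k)\propto2^{-k}$, $L^-\equiv1$, and $L^+$ given by (\ref{eq-tilt}) with $k^+_s=S-s$. Each of the others consists of a single $y(k)$, with $L\equiv1$. For small $q$ they all satisfy (C3). Apply Lemma \ref{lem}, and recall that $M_2(\keep)\le\kappa_\delta b$.

In the long chain $P(k)L^+_{S-k}(k)\ge1/2$ and all shares are at most one. So (\ref{eq-chain}) yields a profile $y=y(k)$ for which $w^+_\sigma\le2\kappa_\delta/(\pi_+S)$, where $\sigma=S-k$. Since $y^-_\sigma\le x+h$, property (ii) gives
$$w^-_\sigma\le\frac{2\kappa_\delta}{\pi_+S(\delta-x-h)} .$$
Now use (\ref{eq-chain}) for the chain consisting of this $y$ alone. It gives $w_0\le\kappa_\delta b$. As $y^-_s\le h$ for $s>\sigma$, it also gives $\sum_{s>\sigma}w^-_s\le\kappa_\delta h/\pi_-$. By (i), all the remaining weight is on the entries $w^+_s$. Using $y^+_s\le1-x+h$ in the same inequality, we obtain
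$$\frac{M_2(\keep)}{b}\ \ge\ \frac{\pi_+}{1-x+h}\Big\{1-\kappa_\delta b-\frac{\kappa_\delta h}{\pi_-}-\frac{2\kappa_\delta}{\pi_+S(\delta-x-h)}\Big\}.$$
Letting in turn $q\to0$, $S\to\infty$, $h\to0$, $\pi_+\to1$ and $x\to\delta$ proves (\ref{eq-keep}).

\section{Proof of Theorem \ref{thm-one}}\label{app-one}

Fix $c$ with $\bar a<c<\min\{1,\bar a+eb/(e-1)\}$, and put $z=\bar a/c\in(\bar a,1)$. We construct one chain in which every class of claims has cost at least $c$.

For $k=0,\ldots,n$ let $x_k=e^{k/n-1}$, and define $P$ by $\sum_{k'\ge k}P(k')=e^{-k/n}$. (This is a discrete version of the equal-revenue distribution of auction theory.) Then
$$\mu:=\sum_kP(k)(1-x_k)=1-e^{-1}\{n(1-e^{-1/n})+1\}\longrightarrow1-2/e$$
as $n\to\infty$. So $1/(e^{-1}+\mu)\to e/(e-1)$, and we may fix $n$ with $\bar a+b/(e^{-1}+\mu)>c$. Put
$$S=n+1,\qquad\pi_+=\frac{e^{-1}}{e^{-1}+\mu},\qquad\pi_-=\frac{\mu}{e^{-1}+\mu}.$$
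For $h\in(0,1)$ define
$$L^+_s(k)\propto(1+hk)\,h^{(S-s-k)_+},\qquad L^-_s(k)\propto1-x_k+h,\qquad y^d_s(k)=\frac{\pi_db}{c}\,L^d_s(k),$$
where each $L^d_s$ is normalized to satisfy (C1). Each $L^d_s(k)$ is positive and strictly increasing in $dk$. Since $c<1$, this gives (C3), as well as the first part of (C2). The second part of (C2) holds for $d=+$ because $t\mapsto t_+$ is convex, and for $d=-$ because $L^-_s$ does not depend on $s$.

It remains to check that each $y(k)$ is a profile. As $h\to0$, we have $L^+_{S-k}(k)\to e^{k/n}=ex_k$ and $L^-_{S-k}(k)\to(1-x_k)/\mu$. Therefore
$$z+y^+_{S-k}(k)+y^-_{S-k}(k)\longrightarrow\frac1c\Big(\bar a+\frac{b}{e^{-1}+\mu}\Big)>1,$$
and for small $h$ we have a chain. Inside the braces in (\ref{eq-chain}), the coefficient of $w_0$ is one and every other coefficient equals $c$. Lemma \ref{lem} gives $M(\one)\ge c$. Letting $c$ increase to its upper limit completes the proof.

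\end{document}
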